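# A converse to Stein's method of exchangeable pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Berry–Esseen bound obtained from an exchangeable pair depends on the pair. We ask how small it becomes when the pair is chosen optimally. Let $W$ have mean zero, variance one and Kolmogorov distance at most $\varepsilon\le1$ from the standard normal law. We prove that $W$ admits an exchangeable pair with exact linear regression for which the bound of Shao and Zhang is at most $C\varepsilon\log(e/\varepsilon)$. The logarithm cannot be improved. Allowing a remainder in the regression and adding a necessary moment term, we obtain the same result for every target density $p$ with polynomial potential. The bound for pairs with bounded differences is weaker. If the distribution functions differ by at most $\varepsilon p^\theta$, its worst-case order, apart from the same moment term, is $\varepsilon^{1/(2-\theta)}$ for $0\le\theta<1/2$ and $\varepsilon^{2/3}$ for $1/2<\theta\le1$. In the near-critical regime of the cubic mean-field model which prompted the question, we check that no pair improves the known rate $n^{-1/4}$.

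**Mathematics Subject Classification (2020):** 60F05, 60E15, 82B20.

**Keywords:** Stein's method, exchangeable pairs, Berry–Esseen bound, converse theorem, linear programming duality, cubic mean-field model.

## 1. Introduction

The exchangeable pair approach of Stein [13] reduces a distributional approximation to the estimation of a few conditional moments. In spin systems the pair usually comes from one step of the Glauber dynamics, but many other pairs are available. A slow rate may therefore have three causes: the distribution, the choice of the pair, or the plug-in theorem. Our purpose is to determine how much the plug-in theorem itself can lose.

The question arises in Eichelsbacher's study [3] of the *cubic mean-field model*. This model gives a configuration $x\in\{-1,1\}^n$ a probability proportional to
$$
\exp\Big(\frac{K}{3n^2}S_n^3+\frac{J}{2n}S_n^2\Big),\qquad S_n=\sum_{i=1}^n x_i. \tag{1.1}
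$$
Its phase diagram was determined by Contucci, Mingione and Osabutey [2]. For $K_n=n^{-1/2}$ and $J_n=1+\alpha K_n$ with $\alpha<0$, Theorem 4.3 of [3] gives a Berry–Esseen bound of order $n^{-1/4}$ for $S_n/n^{3/4}$. In the Curie–Weiss model the corresponding order is $n^{-1/2}$, see [1, 5]. Remarks 5 and 8 of [3] describe the slower rate as a limit of the exchangeable pair approach. This leads to a general question:

*If a Berry–Esseen bound is true, is there an exchangeable pair which proves it?*

For the inequality of Shao and Zhang [12] and standardized $W$, we show that the answer is yes up to one logarithm, and that this loss does occur. For the inequality with bounded differences, which is the one applied in [3], a power can be lost, and we find the exponent. These are existence results: our pairs are built from the law of $W$.

The closest earlier work we know is that of Ross [11]. For several specific distributions he minimized the error bound over explicit families of pairs, and found the smallest steps to be best. Hall and Barbour [8] reversed the Berry–Esseen inequality for independent sums. Gorham and Mackey [7] compared Stein discrepancies with Wasserstein-type distances in both directions, but their discrepancies involve no coupling. We know of no earlier result on the infimum over all pairs for a general law.

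Section 2 recalls the plug-in bounds, and Section 3 collects some preliminary facts. The converse theorems are stated and proved in Section 4, and their optimality in Section 5. Section 6 treats bounded pairs. In Section 7 we return to the model (1.1).

## 2. Error bounds in the exchangeable pair approach

Throughout, $g$ is a real polynomial of odd degree with positive leading coefficient. It need not be monotone. Let $Y$ have density $p=e^{-G}$, where $G'=g$, and distribution function $\Psi$. For $g(x)=x$ we write $Z$ instead of $Y$. Unless stated otherwise, positive constants $c,C$ and implied constants depend only on $g$.

Let $W$ have distribution function $F$, and assume $\mathbb E|g(W)|<\infty$. Put
$$
d_K(W,Y)=\sup_x|F(x)-\Psi(x)|,\qquad d_g(W,Y)=\big|\mathbb E|g(W)|-\mathbb E|g(Y)|\big|.
$$
Consider an exchangeable pair $(W,W')$ on any probability space, and let $\lambda\in(0,1)$. Write $\Delta=W-W'$ and define $R$ by
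$$
\mathbb E(\Delta|W)=\lambda g(W)+R.
$$
Let $\Delta^*\ge|\Delta|$ be a symmetric function of $(W,W')$ with $\mathbb E(|\Delta|\Delta^*)<\infty$. The three error terms are
$$
T_1=\mathbb E\Big|1-\frac1{2\lambda}\mathbb E(\Delta^2|W)\Big|,\qquad
T_2=\frac{\mathbb E|R|}{\lambda},\qquad
T_3=\frac1\lambda\mathbb E\big|\mathbb E(\Delta\Delta^*|W)\big|.
$$

For the normal law, Shao and Zhang [12, Theorem 2.1 and Corollary 2.1] proved
$$
d_K(W,Z)\le T_1+T_2+T_3, \tag{2.1}
$$
and, if $|\Delta|\le A$ and $\mathbb E|W|\le2$,
$$
d_K(W,Z)\le T_1+T_2+3A. \tag{2.2}
$$
Earlier bounds for bounded pairs are in [5, 10], and nonnormal versions are in [1, 5, 12]. We study the following functionals of the law of $W$:

- $\mathcal B(W)$ is the infimum of $T_1+T_2+T_3$ over all pairs and all $\lambda$, with $\Delta^*=|\Delta|$.
- $\mathcal B^*(W)\le\mathcal B(W)$ is the same infimum, taken also over $\Delta^*$.
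- $\mathcal B_{\rm bd}(W)$ is the infimum of $T_1+T_2+A$ over all pairs, all $\lambda$ and all constants $A$ with $|\Delta|\le A$.

Our lower bounds use the standard computation behind such inequalities.

**Lemma 2.1.** *Let $f$ be bounded and absolutely continuous, and let $u$ be a bounded Borel version of $f'$. Put $\tau_u(x,x)=0$ and*
$$
\tau_u(x,y)=\frac{u(x)+u(y)}2-\frac1{y-x}\int_x^yu\qquad(x\neq y).
$$
*Then*
$$
\big|\mathbb E[u(W)-g(W)f(W)]\big|\le\|u\|_\infty T_1+\|f\|_\infty T_2+\frac1{2\lambda}\mathbb E\big[\Delta^2|\tau_u(W,W')|\big]. \tag{2.3}
$$
*If $v$ is bounded and $|\tau_u(x,y)|\le v(y)-v(x)$ for all $x<y$, the last term is at most $\|v\|_\infty T_3$.*

*Proof.* Exchangeability gives $\mathbb E[\Delta^2\tau_u(W,W')]=\mathbb E[\Delta^2u(W)]-2\mathbb E[\Delta f(W)]$, and (2.3) follows. For the last claim, $\Delta^2|\tau_u|\le\Delta\Delta^*(v(W)-v(W'))$, and the right side has expectation $2\mathbb E[\Delta\Delta^*v(W)]$. ∎

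## 3. Basic facts on the target law and on reversible chains

For $0<t<1$ put $\bar t=\min(t,1-t)$, $\mathcal I(t)=p(\Psi^{-1}(t))$ and $\tilde g(t)=g(\Psi^{-1}(t))$. Then $\mathcal I'=-\tilde g$. By l'Hôpital's rule, $|g|\min(\Psi,1-\Psi)/p\to1$ at $\pm\infty$. Hence
$$
c\,\bar t\,(1+|\tilde g(t)|)\le\mathcal I(t)\le C\,\bar t\,(1+|\tilde g(t)|). \tag{3.1}
$$
Since $|g|\le C(1+\max(G,0))$, it follows that
$$
|(\log\mathcal I)'(t)|\le C/\bar t,\qquad|\tilde g(t)|\le C\log(1/\bar t). \tag{3.2}
$$

We first record the direct bound in the form we need. Its Kolmogorov part is contained in [12] under monotonicity assumptions on $g$. See [4] for Stein factors in a double-well case.

**Lemma 3.1.** *We have $d_K(W,Y)+d_g(W,Y)\le C\,\mathcal B^*(W)$.*

*Proof.* Let $h=1_{(-\infty,z]}-\Psi(z)$ or $h=|g|-\mathbb E|g(Y)|$. Put $f(x)=p(x)^{-1}\int_{-\infty}^xhp$ and $u=gf+h$. It suffices to bound $\|f\|_\infty$, $\|u\|_\infty$ and the total variation of $u$, uniformly in $z$. Lemma 2.1 then applies with $v$ the variation function of $u$.

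Let $\zeta=g\Psi/p$. Its derivative $g+(g'+g^2)\Psi/p$ is positive near $+\infty$. Near $-\infty$ it has the sign of $\Psi+gp/(g'+g^2)$. This function vanishes at $-\infty$, and its derivative is $p$ times a rational function. So $\zeta$ is monotone near $-\infty$, with limit $-1$. By (3.1), the supremum of $|\zeta|$ and the variation of $\zeta$ on $(-\infty,z]$ are therefore at most $C(1+|\zeta(z)|)\le C/(1-\Psi(z))$.

For the first $h$ we have $0\le f\le\Psi(1-\Psi)/p\le C$, and $u=(1-\Psi(z))(1+\zeta)$ on $(-\infty,z]$. For the second $h$, to the left of all zeros of $g$, we have $f=1-\mathbb E|g(Y)|\,\Psi/p$ and $u=-\mathbb E|g(Y)|\,(1+\zeta)$, and both functions are locally Lipschitz on $\mathbb R$. The right half-lines are handled by reflection. ∎

Our pairs will be mixtures of reversible chains. For each $s\in(0,1)$ let points $x_k$, nondecreasing in $k$, and weights $w_k>0$ be given, such that $\int_0^1\sum_kw_k\delta_{x_k}\,ds$ is the law of $W$. Let $\kappa_{kl}=\kappa_{lk}\ge0$ vanish if $x_k=x_l$, and for all but finitely many $(k,l)$. All these data depend measurably on $s$. Define
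$$
\rho_j=\sum_{k\le j<l}\kappa_{kl},\qquad
\pi_k^+=\sum_{l>k}\kappa_{kl}(x_l-x_k),\qquad
\pi_k^-=\sum_{l<k}\kappa_{kl}(x_k-x_l). \tag{3.3}
$$
We call $\rho$ the *flow* of $\kappa$. It plays the role of the zero-bias density of Goldstein and Reinert [6].

**Lemma 3.2.** *Suppose that the rates $w_k^{-1}\sum_l\kappa_{kl}/|x_l-x_k|$ are bounded in $(s,k)$. Then there are a pair and a $\lambda$ for which, with $\Delta^*=|\Delta|$,*
$$
T_1\le\int_0^1\sum_k\Big|w_k-\frac{\pi_k^++\pi_k^-}2\Big|\,ds,\qquad
T_3\le\int_0^1\sum_k|\pi_k^+-\pi_k^-|\,ds,
$$
$$
T_2\le\int_0^1\sum_k|\rho_{k-1}-\rho_k-w_kg(x_k)|\,ds.
$$

*Proof.* Draw $(s,k)$ with density $w_k(s)$. Move to $(s,l)$ with probability $\lambda\kappa_{kl}/(w_k|x_l-x_k|)$, and otherwise stay. For small $\lambda$ this is a reversible step. Let $W$ and $W'$ be the points before and after it. Given $(s,k)$, the expectations of $\Delta$, $\Delta^2$ and $\Delta|\Delta|$ are $\lambda/w_k$ times
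$$
\rho_{k-1}-\rho_k,\qquad\pi_k^++\pi_k^-,\qquad\pi_k^--\pi_k^+,
$$
respectively. Jensen's inequality gives the claim. ∎

## 4. Converse Berry–Esseen bounds for normal and nonnormal approximation

**Theorem 4.1 (General targets).** *Let $\mathbb E|g(W)|<\infty$ and $d_K(W,Y)\le\varepsilon$, where $0<\varepsilon\le1$. Then*
$$
c\,\big(d_K(W,Y)+d_g(W,Y)\big)\le\mathcal B^*(W)\le\mathcal B(W)\le C\varepsilon\log(e/\varepsilon)+d_g(W,Y).
$$

In Stein's original setting, neither the remainder nor the moment term is needed.

**Theorem 4.2 (Normal target, exact regression).** *Let $\mathbb EW=0$, $\mathbb EW^2=1$ and $d_K(W,Z)\le\varepsilon$, where $0<\varepsilon\le1$. Then there are an exchangeable pair and $\lambda\in(0,1)$ with $\mathbb E(\Delta|W)=\lambda W$ and*
$$
\mathbb E\Big|1-\frac1{2\lambda}\mathbb E(\Delta^2|W)\Big|+\frac1\lambda\mathbb E\Big|\mathbb E\big(\Delta|\Delta|\,\big|\,W\big)\Big|\le C\varepsilon\log(e/\varepsilon).
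$$
*The constant $C$ is universal.*

**Remark 1.** The law of $W$ may be discrete, singular or have gaps. The difficulty is that $T_1,T_2,T_3$ are total variation norms, whereas the hypothesis controls only a distribution function. We split the law into uniform laws on about $1/\varepsilon$ points, and optimize over jumps of all lengths on each of them.

The next lemma is the main step. Write $d(j)=\min(j,N-j)$.

**Lemma 4.3.** *There are $L_0$ and $C$, depending only on $g$, with the following property. Let $L\ge L_0$ and $N\ge4L$ be integers, let $s\in(0,1)$, and suppose that*
$$
\Psi(x_k)=\frac{k-s}N+e_k,\qquad|e_k|\le\frac1{LN}\qquad(1\le k\le N).
$$
*Put $\bar\rho_j=\mathcal I(j/N)$ if $d(j)\ge L$, and $\bar\rho_j=0$ otherwise. Let $\bar\rho_j/2\le\rho_j\le\bar\rho_j$ for all $j$. Then some $\kappa\ge0$ with flow $\rho$ satisfies*
$$
\sum_{k=1}^N\Big(\Big|\pi_k^+-\frac1N\Big|+\Big|\pi_k^--\frac1N\Big|\Big)\le\frac{CL\log N}N+2\sum_{j=1}^{N-1}(\bar\rho_j-\rho_j)(x_{j+1}-x_j). \tag{4.1}
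$$

*Proof.* No constant in this proof depends on $L$.

*Step 1: Duality.* Minimizing the left side of (4.1) over $\kappa\ge0$ with flow $\rho$ is a finite linear program. It is feasible, since we may take $\kappa_{j,j+1}=\rho_j$. Introduce variables $\alpha_k,\beta_k\in[-1,1]$ for the absolute values, and multipliers $f_{j+1}-f_j$ for the flow constraints. By linear programming duality, the minimum equals the maximum of
$$
\Lambda=\frac1N\sum_{k=1}^N(\alpha_k+\beta_k)-\sum_{j=1}^{N-1}\rho_j(f_{j+1}-f_j)
$$
subject to
$$
\sigma_{kl}:=\frac{f_l-f_k}{x_l-x_k}-\alpha_k-\beta_l\ge0\qquad(k<l).
$$
Fix such $\alpha,\beta,f$. For integers $r\ge1$ put
$$
\mathcal K_r=\{k:d(k)\ge Lr\},\qquad\Sigma_r=\sum_{k\in\mathcal K_r}\sigma_{k,k+r}.
$$
Put also
$$
\gamma_j=\alpha_j+\beta_{j+1},\qquad V=\sum_{j=2}^{N-1}|\gamma_j-\gamma_{j-1}|.
$$
We will show that the one-sided constraints $\sigma_{kl}\ge0$ force
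$$
V\le CL\log N+C\Sigma_1. \tag{4.2}
$$

*Step 2: Spacings.* Let $k\in\mathcal K_r$ and $k-r\le i<j\le k+r$. We have $x_j-x_i=\int_{\Psi(x_i)}^{\Psi(x_j)}dt/\mathcal I(t)$, and $|t-k/N|\le3r/N$ in this integral. With $\ell_k=1/(N\mathcal I(k/N))$, (3.2) gives
$$
x_j-x_i=\ell_k\big(j-i+N(e_j-e_i)\big)\big(1+O(r/d(k))\big). \tag{4.3}
$$
For $L_0$ large, $x_j-x_i$ is therefore within a factor $2$ of $\ell_k(j-i)$.

*Step 3: A bound for $V$ in terms of all scales.* Fix $k\in\mathcal K_4$ and define the slopes
$$
a_m=\frac{\alpha_k-\alpha_{k-m}}{x_k-x_{k-m}},\qquad b_m=\frac{\beta_{k+m}-\beta_k}{x_{k+m}-x_k}.
$$
For $i=k-m$ and $l=k+m'$, the definition of $\sigma$ gives
$$
(x_k-x_i)\sigma_{ik}+(x_l-x_k)\sigma_{kl}-(x_l-x_i)\sigma_{il}=(x_k-x_i)(x_l-x_k)(b_{m'}-a_m).
$$
If $k\in\mathcal K_{4m}$ and $m'\in\{m,2m\}$, then by Step 2
$$
\ell_k|b_{m'}-a_m|\le\frac Cm(\sigma_{ik}+\sigma_{kl}+\sigma_{il}). \tag{4.4}
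$$
Let $M$ be the largest power of two with $k\in\mathcal K_{4M}$. Then $\ell_k|a_M|\le4/M\le32L/d(k)$. As in the classical proof of Marchaud's inequality, we pass from the smallest scale to the largest by doubling, here along the chain
$$
b_1,\ a_1,\ b_2,\ a_2,\ b_4,\ \dots,\ b_M,\ a_M.
$$
Since $|\gamma_k-\gamma_{k-1}|\le2\ell_k(|a_1|+|b_1|)$, we obtain
$$
|\gamma_k-\gamma_{k-1}|\le\frac{CL}{d(k)}+4\ell_k\sum_{m=1,2,4,\dots,M}\big(|b_m-a_m|+|b_{2m}-a_m|\big).
$$
For $k\notin\mathcal K_4$ we simply use $|\gamma_k-\gamma_{k-1}|\le4\le16L/d(k)$.

Each index pair in (4.4) has difference $m$, $2m$ or $3m$, and its smaller index lies in $\mathcal K_{3m}$. Let $\mathcal R$ be the set of integers $r\le N$ of the form $2^i$ or $3\cdot2^i$. Summing over $k$ gives
$$
V\le CL\log N+C\sum_{r\in\mathcal R}\frac{\Sigma_r}r. \tag{4.5}
$$

*Step 4: A bound for each scale.* Let $k\in\mathcal K_r$ and $\xi_i=(x_{k+i}-x_k)/(x_{k+r}-x_k)$. Then
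$$
\frac{f_{k+r}-f_k}{x_{k+r}-x_k}=\sum_{i=0}^{r-1}(\xi_{i+1}-\xi_i)(\sigma_{k+i,k+i+1}+\gamma_{k+i}).
$$
By Step 2,
$$
\xi_{i+1}-\xi_i\le\frac4r,\qquad\xi_i-\frac ir=O\Big(\frac1{Lr}+\frac r{d(k)}\Big).
$$
The last difference vanishes for $i=0$ and $i=r$. Summation by parts therefore yields
$$
\begin{aligned}
\sigma_{k,k+r}\le{}&\frac4r\sum_{i=0}^{r-1}\sigma_{k+i,k+i+1}
+\frac1r\sum_{i=0}^{r-1}\big[(\alpha_{k+i}-\alpha_k)+(\beta_{k+i+1}-\beta_{k+r})\big]\\
&+C\sum_{j=k+1}^{k+r-1}\Big(\frac1{Lr}+\frac r{d(j)}\Big)|\gamma_j-\gamma_{j-1}|.
\end{aligned}
$$
Now sum over the integer interval $\mathcal K_r$. The indices $k+i$ in the first term lie in $\mathcal K_1$. The second term telescopes and contributes at most $2r$. Hence
$$
\Sigma_r\le4\Sigma_1+2r+\frac{CV}L+C\sum_{j:\,d(j)\ge Lr/2}\frac{r^2}{d(j)}|\gamma_j-\gamma_{j-1}|.
$$
The set $\mathcal R$ has $O(\log N)$ elements, and the sum of their reciprocals is bounded. Its elements below $2d(j)/L$ sum to $O(d(j)/L)$. Consequently
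$$
\sum_{r\in\mathcal R}\frac{\Sigma_r}r\le C\Sigma_1+C\log N+\frac{CV}L.
$$
Insert this into (4.5). For $L_0$ large, the term $CV/L$ is absorbed on the left, which proves (4.2).

*Step 5: Conclusion.* Put $\omega_j=\rho_j(x_{j+1}-x_j)$ and $\bar\omega_j=\bar\rho_j(x_{j+1}-x_j)$. Then
$$
\Lambda=\frac{\alpha_N+\beta_1}N+\sum_{j=1}^{N-1}\Big(\frac1N-\omega_j\Big)\gamma_j-\sum_{j=1}^{N-1}\omega_j\sigma_{j,j+1}.
$$
Step 2 gives $\omega_j\ge1/(4N)$ on $\mathcal K_1$. Moreover
$$
\bar\omega_j=\frac1N+e_{j+1}-e_j+O\Big(\frac L{Nd(j)}\Big),
$$
by (4.3) on $\mathcal K_1$ and trivially elsewhere. Summation by parts gives $|\sum_j(e_{j+1}-e_j)\gamma_j|\le(V+4)/(LN)$. Therefore
$$
\Lambda\le\frac{CL\log N}N+2\sum_j(\bar\omega_j-\omega_j)+\frac1N\Big(\frac VL-\frac{\Sigma_1}4\Big).
$$
By (4.2), the last bracket is at most $C\log N$ if $L_0$ is large. ∎

*Proof of Theorem 4.1.* The lower bound is Lemma 3.1. For the upper bound fix an integer $L\ge\max(L_0,4)$ and put $N=\lfloor1/(L\varepsilon)\rfloor$. If $N<4L$, then $\varepsilon\ge c$, and the pair $W'=W$ suffices.

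Otherwise let $q(t)=\inf\{x:F(x)\ge t\}$. Since $F(q(t)-)\le t\le F(q(t))$, we have $|\Psi(q(t))-t|\le\varepsilon$. For $s\in(0,1)$ put
$$
x_k=q\Big(\frac{k-s}N\Big),\qquad w_k=\frac1N\qquad(1\le k\le N).
$$
These data represent the law of $W$ and satisfy the hypothesis of Lemma 4.3. Apply that lemma with $\rho=\bar\rho$. A minimizer can be chosen measurably in $s$, by taking the first optimal basic solution in a fixed ordering of the finitely many bases. The flow is bounded and the spacings are at least $c/N$, so the rates are $O(N^2)$. Lemma 3.2 gives $T_1+T_3\le C\log N/N$.

It remains to bound $T_2$. Let $I_k=((k-1)/N,k/N)$. For $L<k\le N-L$ we have $\bar\rho_{k-1}-\bar\rho_k=\int_{I_k}\tilde g$. Both $I_k$ and $\Psi(x_k)$ lie in $[(k-2)/N,(k+1)/N]$. Hence
$$
\sum_{k=L+1}^{N-L}\int_{I_k}|\tilde g(t)-g(x_k)|\,dt\le\frac3N\int_{1/N}^{1-1/N}|\tilde g'|\le\frac{C\log N}N, \tag{4.6}
$$
by (3.2) and the piecewise monotonicity of $g$. The other indices contribute at most
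$$
\bar\rho_L+\bar\rho_{N-L}+\mathbb E|g(W)|-\int_0^1\frac1N\sum_{k=L+1}^{N-L}|g(x_k)|\,ds.
$$
The first two terms are $O(\log N/N)$ by (3.1) and (3.2). By (4.6) and (3.2), the integral is at least $\mathbb E|g(Y)|-C\log N/N$. Thus $T_2\le C\log N/N+d_g(W,Y)$. ∎

*Proof of Theorem 4.2.* We keep the notation of the last proof, now with a fixed integer $L\ge\max(L_0,54)$. If $N$ is below a given constant, let $W'$ be $W$ or an independent copy, with probability $1/2$ each. Then $\lambda=1/2$, $R=0$ and $T_1+T_3\le4$. So we may assume that $N$ is large.

Put $\eta=9\sqrt{\log N}/N$. The middle term of (4.6) is now at most $6\sqrt{2\log N}/N\le\eta$. The function $\mathcal I$ is concave and symmetric, and $\mathcal I(t)\sim t\sqrt{2\log(1/t)}$ as $t\to0$. Hence
$$
2\mathcal I(2/N)\le\eta,\qquad\mathcal I(L/N)\ge6\eta.
$$

We first make the regression exact in the middle. Define
$$
\rho_j=\mathcal I(L/N)-2\eta-\frac1N\sum_{k=L+1}^jx_k\qquad(L\le j\le N-L),
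$$
and $\rho_j=0$ otherwise. By (4.6), $\bar\rho_j-3\eta\le\rho_j\le\bar\rho_j-\eta$ in this range, so Lemma 4.3 applies. As $x_{N-L+1}-x_L\le C\sqrt{\log N}$, the right side of (4.1) is at most $\delta:=C\log N/N$.

Identify the state $(s,k)$ of the resulting chain with $t=(k-s)/N$. Then $t$ is uniform on $(0,1)$ and $W=q(t)$. The missing drift $q(t)-\lambda^{-1}\mathbb E(\Delta|t)$ equals
$$
q\,1_{(0,L/N)\cup(1-L/N,1)}+N\rho_L1_{I_L}-N\rho_{N-L}1_{I_{N-L+1}}. \tag{4.7}
$$
It has integral zero, since $\mathbb EW=\mathbb E\Delta=0$. Also $q<0$ on $(0,L/N)$ and $q>0$ on $(1-L/N,1)$.

We supply this drift by further jumps. Let $a,b\ge0$ be functions on $(0,1)$ with the same integral $m>0$, such that $q(t)<q(t')$ whenever $a(t)b(t')>0$. Add jumps between $t$ and $t'$, in both directions, with transition density
$$
\frac{\lambda\,a(t)b(t')}{m\,(q(t')-q(t))}.
$$
This preserves reversibility and adds $b-a$ to the drift.

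Since $q(t)\le\Psi^{-1}(t+\varepsilon)$, the concavity of $\mathcal I$ gives
$$
\int_0^{(L-2)/N}|q|\ge\mathcal I\Big(\frac{L-2}N+\varepsilon\Big)-\mathcal I(\varepsilon)\ge\mathcal I(L/N)-2\mathcal I(2/N)\ge\mathcal I(L/N)-\eta.
$$
The same bound holds for the right tail. It is at least $\rho_L$ and at least $\rho_{N-L}$, for every $s$. So (4.7) is the sum of the following three differences $b-a$:

1. $b=N\rho_L1_{I_L}$, and $a$ is $|q|1_{(0,(L-2)/N)}$ times a factor in $[0,1]$.
2. $a=N\rho_{N-L}1_{I_{N-L+1}}$, and $b$ is $q1_{(1-(L-2)/N,1)}$ times a factor in $[0,1]$.
3. $a$ and $b$ are the unused parts of $|q|1_{(0,L/N)}$ and $q1_{(1-L/N,1)}$.

In the first two cases one endpoint of each jump lies in a bounded set, and the jump length is at least $c/N$. Hence the length is at least $c_N(1+|q(t)|+|q(t')|)$ for some $c_N>0$. In the third case the length is $|q(t)|+|q(t')|$. All added rates are therefore bounded, and a small $\lambda>0$ is admissible.

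Now $\mathbb E(\Delta|W)=\lambda W$, so $\mathbb E\Delta^2/(2\lambda)=\mathbb EW^2=1$. The old jumps contribute at least $1-\delta$ to this quantity, so the new ones contribute at most $\delta$. They therefore increase $T_1+T_3$ by at most $3\delta$. ∎

## 5. Optimality of the logarithm

**Theorem 5.1.** *For every $g$ and all sufficiently small $\varepsilon>0$ there is a random variable $W$, with the mean and variance of $Y$, such that*
$$
d_K(W,Y)+d_g(W,Y)\le\varepsilon\qquad\text{and}\qquad\mathcal B^*(W)\ge c\,\varepsilon\log(1/\varepsilon).
$$

**Remark 2.** Thus, over standardized $W$ with $d_K(W,Z)\le\varepsilon$, the worst value of the optimized bound (2.1) has exact order $\varepsilon\log(1/\varepsilon)$. This holds whether or not one allows a remainder $R$ or a general $\Delta^*$.

*Proof.* We construct a test function $u$ with large variation for which Lemma 2.1 holds with a bounded $v$. The function $v$ comes from a singular doubling measure of a classical kind, compare Kahane [9].

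Let $w(0)=w(2)=3/4$ and $w(1)=3/2$. Let $Z_j(x)$ be the product of $w$ over the first $j$ ternary digits of the fractional part of $x$. There is a $1$-periodic, atomless measure $\nu$ giving mass $3^{-j}Z_j$ to each triadic interval of length $3^{-j}$. Since $w(0)=w(2)$, induction shows that the values of $Z_j$ on adjacent such intervals differ by a factor of at most $2$. Put
$$
u_j(x)=3^{-j}Z_j(x)\sin^2(\pi3^jx)\,1_{[0,1]}(x),\qquad u=\sum_{j=0}^{m-1}\pm u_j,
$$
with $m$ and the signs to be chosen. Each $u_j$ has a Lipschitz derivative, and $|u_j''|\le2\pi^23^jZ_j$. In particular $|u|\le2$ and $|u''|\le C5^m$.

Let $0<y-x\le1$, and choose $k$ with $2\cdot3^{-k}\le y-x<6\cdot3^{-k}$. The interval $[x,y]$ contains one triadic interval of length $3^{-k}$ and meets at most seven. So $3^{-k}Z_k\le C\nu([x,y])$ on $[x,y]$. It follows that
$$
|\tau_{u_j}(x,y)|\le
\begin{cases}
(y-x)^2\sup_{[x,y]}|u_j''|\le C(4/9)^{k-j}\nu([x,y]),&j\le k,\\[2pt]
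2\sup_{[x,y]}|u_j|\le C2^{k-j}\nu([x,y]),&j>k.
\end{cases}
$$
If $[x,y]$ misses $[0,1]$, then $\tau_u(x,y)=0$. If it meets $[0,1]$ and $y-x>1$, then $\nu([x,y]\cap[-1,2])\ge1$ and $|\tau_u|\le4$. So in all cases
$$
|\tau_u(x,y)|\le C\nu([x,y]\cap[-1,2]).
$$
With $f(x)=\int_0^xu$, Lemma 2.1 gives, uniformly in $m$ and in the signs,
$$
|\mathbb E[u(W)-g(W)f(W)]|\le C\,\mathcal B^*(W). \tag{5.1}
$$

Next we choose the signs. Put $S=(\sum_j|u_j'|^2)^{1/2}$ and $Q=(\sum_j|u_j'|^{1/2})^2$. We have $\int|u_j'|=2$ and $|u_j'|\le\pi Z_j$. Also $\int_0^1\sqrt{Z_iZ_j}=\vartheta^{|i-j|}$, where $\vartheta<1$ is the average of $\sqrt w$. Hence $\int Q\le Cm$. Two applications of Hölder's inequality give
$$
2m=\int\sum_j|u_j'|\le\int S^{2/3}Q^{1/3}\le\Big(\int S\Big)^{2/3}\Big(\int Q\Big)^{1/3}.
$$
Thus $\int S\ge cm$. By Khintchine's inequality, some choice of signs has $\int|u'|\ge cm$.

Take $m=\lfloor\frac12\log_5(1/\varepsilon)\rfloor$ and $\psi=\max(-1,\min(1,u'))+\psi_0$. Here $\psi_0$ is supported in $[2,3]$, has $C^1$ norm at most $C$, and is chosen so that $\int\psi=\int x\psi(x)\,dx=0$. For a small constant $c_1$ let
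$$
F=\Psi-c_1\varepsilon\psi.
$$
Since $\varepsilon|\psi'|\le C\sqrt\varepsilon$ and $\psi$ is supported in $[0,3]$, this is a distribution function for small $\varepsilon$. For locally Lipschitz $h$ of polynomial growth,
$$
\mathbb Eh(W)-\mathbb Eh(Y)=c_1\varepsilon\int h'\psi.
$$
So the first two moments agree, and $d_K+d_g\le\varepsilon$ if $c_1$ is small. Finally take $h=u-gf$, for which $\mathbb Eh(Y)=0$. Since $\int u'\psi\ge\int|u'|-1$ and $|(gf)'|\le C$ on $[0,3]$, we get $\mathbb Eh(W)\ge c_1\varepsilon(cm-C)$. Now (5.1) proves the theorem. ∎

## 6. Bounded pairs and non-uniform Berry–Esseen bounds

For the bound (2.2), the loss depends on the accuracy of the approximation in the tails. We assume
$$
|F(x)-\Psi(x)|\le\varepsilon\,p(x)^\theta\qquad\text{for all }x\in\mathbb R. \tag{6.1}
$$
For $\theta=0$ this says $d_K(W,Y)\le\varepsilon$. In this section constants may also depend on $\theta$.

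**Theorem 6.1 (Bounded pairs).** *Let $\theta\in[0,1]\setminus\{1/2\}$ and $b=\min\{\frac1{2-\theta},\frac23\}$.*

**(1)** *If $\mathbb E|g(W)|<\infty$ and (6.1) holds with $0<\varepsilon\le1$, then $\mathcal B_{\rm bd}(W)\le C\varepsilon^b+d_g(W,Y)$.*

**(2)** *For all sufficiently small $\varepsilon>0$ there is a $W$ satisfying (6.1) and $d_g(W,Y)\le\varepsilon$ for which $\mathcal B_{\rm bd}(W)\ge c\,\varepsilon^b$.*

**Remark 3.** In particular, bounded pairs can lose a square root of the Kolmogorov distance. At $\theta=1/2$, part (1) with $\theta\uparrow1/2$ and the second example below give the worst-case order $\varepsilon^{2/3-o(1)}$. We do not determine it more precisely.

*Proof of part (1).* Put $a=100\varepsilon^b$, so that $\varepsilon a^{\theta-2}\le1/100$. We may assume that $a$ is small, since otherwise $W'=W$ suffices.

The set $\{p\ge a\}$ is then an interval $[z_-,z_+]$ of length $O(\log(1/a))$. Within distance one of it, $|g|\le C\log(1/a)$. So there $p$ changes by a factor $1+o(1)$ over distances $O(a)$. Moreover
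$$
\mathbb E\big[1+|g(Y)|;\ p(Y)<a\big]\le Ca. \tag{6.2}
$$
Let $\Theta=q\circ\Psi$, where $q$ is the quantile function of $W$. Then $\Theta(Y)$ has the law of $W$. Evaluating (6.1) at $z\pm2\varepsilon p(z)^{\theta-1}$ shows that
$$
|\Theta(z)-z|\le2\varepsilon p(z)^{\theta-1}\le a/50\qquad(z_-\le z\le z_+). \tag{6.3}
$$

For $s\in(0,1)$ and $k\in\mathbb Z$ put
$$
z_k=z_-+a(k+s),\qquad p_k=p(z_k),\qquad w_k=ap_k,\qquad x_k=\Theta(z_k)=z_k+e_k.
$$
Let $0,\dots,M$ be the indices with $z_k\in[z_-,z_+]$. For $0\le k<M$, the spacing $h_k=x_{k+1}-x_k$ lies in $[0.9a,1.1a]$.

We use jumps over one or two spacings. Given numbers $0\le H_k\le a^2p_k/10$, put
$$
\kappa_{k-1,k+1}=\frac{2H_k}{h_{k-1}h_k}\quad(0<k<M),\qquad
\kappa_{k,k+1}=p_k-\kappa_{k-1,k+1}-\kappa_{k,k+2}\quad(0\le k<M).
$$
All other entries with $k<l$ vanish. Since $\kappa_{k-1,k+1}\le p_k/4$, all entries are nonnegative. The rates are $O(a^{-2})$, and we may take $A=3a$.

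The flow is $\rho_k=p_k$ for $0\le k<M$, whatever the choice of $H$. Taylor's formula and (6.3) give
$$
\sum_{0<k<M}|p_{k-1}-p_k-ap_kg(x_k)|\le Ca^2\sum_k\sup_{|y-z_k|\le a}\big(|p''(y)|+p_k|g'(y)|\big)\le Ca.
$$
The indices $0$ and $M$ contribute $O(a)$ to $T_2$. By (6.2) and (6.3), the remaining indices contribute
$$
\mathbb E|g(W)|-\mathbb E\big[|g(\Theta(Y))|;\ p(Y)\ge a\big]\le d_g(W,Y)+Ca.
$$
Thus $T_2\le Ca+d_g(W,Y)$.

We now choose $H$ to make $T_1$ small. For a sequence $U$ write
$$
\partial^2U_k=\frac{U_{k+1}-U_k}{h_k}-\frac{U_k-U_{k-1}}{h_{k-1}}.
$$
For $2\le k\le M-2$, (3.3) gives
$$
\tfrac12(\pi_k^++\pi_k^-)=\tfrac12(p_{k-1}h_{k-1}+p_kh_k)+\partial^2H_k.
$$
Put $y_k=-\frac12p_k(e_k+e_{k+1})$ and $D_k=\sum_{0\le j<k}y_jh_j$. By (6.3), $|y_k|\le C\varepsilon p_k^\theta$. Since $h_k=a+e_{k+1}-e_k$,
$$
w_k-\tfrac12(\pi_k^++\pi_k^-)=\partial^2(D-H)_k+O(a|p_k-p_{k-1}|). \tag{6.4}
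$$

For a small constant $c_0$ let
$$
r(k)=c_0\min\Big\{\frac{ap_k^{1-\theta}}\varepsilon,\ \frac1{a\log(1/a)}\Big\}.
$$
Define block endpoints by $k_0=0$ and $k_{i+1}=\min(M,k_i+\lceil r(k_i)\rceil)$. Let $\tilde D$ agree with $D$ at these endpoints and be affine in $x_k$ on each block. If $c_0$ is small, $p_k$ varies by a factor of at most $2$ on each block. A block with interior points has at most $2r(k_i)$ steps. Therefore
$$
|D_k-\tilde D_k|\le Cc_0a^2p_k\le a^2p_k/40.
$$
So $H_k=a^2p(x_k)/20+D_k-\tilde D_k$ is an admissible choice. With it, the absolute values of (6.4) sum to at most
$$
\sum_k|\partial^2\tilde D_k|+Ca^2\int|p''|+Ca\int|p'|.
$$

On each block the slope of $\tilde D$ is an average of the $y_k$. Each block but the last has at least $r(k_i)$ steps. Hence
$$
\sum_k|\partial^2\tilde D_k|\le C\varepsilon+C\sum_{k=0}^M\frac{\varepsilon p_k^\theta}{r(k)}\le\frac{C\varepsilon^2}{a^2}\int_{z_-}^{z_+}p^{2\theta-1}+C\varepsilon\log^2(1/a).
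$$
If $\theta>1/2$, the integral is bounded and $\varepsilon^2/a^2\le a$. If $\theta<1/2$, the integral is at most $Ca^{2\theta-1}$, because $|g|\ge1$ outside a compact set. In that case $\varepsilon^2a^{2\theta-3}=a(\varepsilon a^{\theta-2})^2\le a$. So the sum is $O(a)$ in both cases.

The indices $0,1,M-1,M$ contribute $O(a^2)$ to $T_1$, and those outside $[0,M]$ contribute $O(a)$ by (6.2). Thus $T_1\le Ca$. ∎

*Proof of part (2).* We give two examples, both valid for all $\theta\in[0,1]$.

*A gap in the tail.* Let $\ell=(\varepsilon/2)^{1/(2-\theta)}$, and let $z$ be the largest solution of $p(z)=\ell$. For small $\varepsilon$ we have $\ell/2\le p\le\ell$ on $[z,z+\ell]$. Put $W=z$ if $z<Y<z+\ell$, and $W=Y$ otherwise. On $[z,z+\ell]$ we have $|F-\Psi|\le\ell^2\le\varepsilon p^\theta$, and elsewhere $F=\Psi$. Also $d_g(W,Y)\le C\ell^3\log(1/\ell)\le\varepsilon$.

A pair with $A<\ell$ cannot cross the gap, so $\mathbb E[\Delta;\ W>z]=0$. Then
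$$
T_2\ge\mathbb E[g(W);\ W>z]=p(z+\ell)\ge\ell/2.
$$
Thus $\mathcal B_{\rm bd}(W)\ge\ell/2\ge c\,\varepsilon^{1/(2-\theta)}$.

*An oscillation in the bulk.* Let $\ell=\varepsilon^{1/3}$, and fix a smooth function $\chi\not\equiv0$ supported in $[0,1]$. Put
$$
f(x)=\ell\chi(x)\sin(x/\ell),\qquad u=f',\qquad F=\Psi+c_1\ell^2f.
$$
For a small constant $c_1$, $F$ is a distribution function satisfying (6.1) and $d_g(W,Y)\le\varepsilon$. For small $\varepsilon$,
$$
\mathbb E[u(W)-g(W)f(W)]=c_1\ell^2\int(u-gf)u\ge c\ell^2.
$$
On the other hand, $|\tau_u(W,W')|\le A^2\|u''\|_\infty\le CA^2/\ell^2$. So (2.3) gives
$$
c\ell^2\le C(T_1+T_2)+C(1+T_1)A^2/\ell^2.
$$
This forces $T_1+T_2+A\ge c\ell^2=c\,\varepsilon^{2/3}$. ∎

## 7. The cubic mean-field model near the critical point

In the regime which prompted our question, none of the losses above occurs. This follows from a standard Laplace expansion.

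**Proposition 7.1.** *Fix $\alpha<0$, and consider (1.1) with $K_n=n^{-1/2}$ and $J_n=1+\alpha K_n$. Let $W_n=S_n/n^{3/4}$ and $g(x)=-\alpha x+x^3/3$. Then each of $d_K(W_n,Y)$, $\mathcal B^*(W_n)$, $\mathcal B(W_n)$ and $\mathcal B_{\rm bd}(W_n)$ has exact order $n^{-1/4}$ as $n\to\infty$.*

*Proof.* The values $x_k$ of $W_n$ lie on a lattice of span $h=2n^{-3/4}$. By Stirling's formula, for $|x_k|\le n^{1/12}$ their probabilities are proportional to
$$
\exp\Big(\frac{\alpha x_k^2}2-\frac{x_k^4}{12}+\frac{x_k^3}{3n^{1/4}}+O\Big(\frac{1+x_k^6}{\sqrt n}\Big)\Big).
$$
The remaining values have total probability smaller than any power of $n$, by the bound $2^{-n}\binom n{n(1+m)/2}\le e^{-n(m^2/2+m^4/12)}$. Since $\mathbb EY^3=0$, normalization gives
$$
\mathbb P(W_n=x_k)=hp(x_k)\Big(1+\frac{x_k^3}{3n^{1/4}}\Big)+r_k,\qquad\sum_k(1+x_k^4)|r_k|=O(n^{-1/2}).
$$
Consequently
$$
\mathbb P(W_n\le0)=\frac12-\frac{\mathbb E|Y|^3}{6n^{1/4}}+O(n^{-1/2}),\qquad
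\mathbb Eg(W_n)=\frac{\mathbb EY^2}{n^{1/4}}+O(n^{-1/2}).
$$
Every pair has $\mathbb E\Delta=0$, and hence $T_2\ge|\mathbb Eg(W_n)|$. This proves all four lower bounds.

For the upper bounds apply Lemma 3.2 with $w_k=\mathbb P(W_n=x_k)$ and $\kappa_{k,k+1}=p(x_k)$. The expansion gives $T_1+T_2=O(n^{-1/4})$ and $T_3+A=O(h)$. Lemma 3.1 then bounds $d_K(W_n,Y)$. ∎

**Remark 4.** The drift in [3] has $J_n^3x^3/3$ in place of $x^3/3$. This changes the four quantities by $O(n^{-1/2})$ only. So the rate $n^{-1/4}$ in [3, Theorem 4.3 (1)] is the true distance to the target chosen there, and no other pair or method can improve it.
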